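# The Sample Size Needed to Assess Interactive Causes under Single-World Ignorability

Claude

*Autonomous unpublished manuscript*

## Abstract

Attributing an observed outcome to several exposures requires the joint distribution of the potential outcomes. Luo et al. (2026) recover this distribution from a secondary outcome, whose mixture components they match across exposure groups by their weights. They state ignorability for one potential outcome at a time, but the matching uses ignorability of all potential outcomes jointly. We study what the stated assumption allows when the secondary outcome satisfies no exclusion restriction. The attribution probabilities can be unidentified even if all class probabilities are distinct, although they are identified almost everywhere. We then let the secondary outcome separate the classes perfectly and average the error uniformly over the model. For two exposures, the optimal root mean squared error for the probability of synergy has order $n^{-1/4}$. For $K\to\infty$ exposure groups without monotonicity, there are $m=2^K$ classes and a sharp threshold at $em\{(m/2)!\}^{4/(K-1)}=4^{m(1+o(1))}$ subjects per group. Above it, the attribution probabilities are estimated consistently. Below it, the limiting $\ell_1$ error is no better than with no data. Under joint ignorability, polynomially many subjects in $m$ suffice.

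**Keywords:** Attribution analysis; Ignorability; Interactive causes; Lower bounds; Subset sums.

## 1 Introduction

Causal attribution asks why an outcome that has already been observed occurred. The answer depends on the joint distribution of several potential outcomes, while even a randomized trial reveals only their margins. Much of the literature therefore gives bounds (Miettinen, 1982; Tian and Pearl, 2000) or selects one distribution within them (Darroch and Borkent, 1994). Hashimoto et al. (2026) obtain bounds and identification under monotonicity conditions, and Wu and Wang (2026) review assumptions on joint potential outcomes.

Luo et al. (2026) propose to use a secondary outcome, such as body weight, that is normal within each response class. In each exposure group, its distribution reveals a collection of mixture components and their weights. It does not reveal which class a component represents. Unless an exclusion restriction is imposed, a component is labeled by finding the same weight in the other groups. For example, a weight that appears among lung cancer patients only in the group exposed to both smoking and asbestos is assigned to the synergistic class.

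This step requires the class probabilities to be the same in every group, which is joint ignorability (Rosenbaum and Rubin, 1983). Assumption 2 of Luo et al. (2026) is weaker: the exposures are independent of each potential outcome separately. Hernán and Robins (2020) call the two conditions full exchangeability and exchangeability. The distinction is irrelevant to average causal effects, but it matters here. Under the weaker, single-world condition, all that is known about the labels is that certain subsets of the weights add up to the observed risks.

This paper makes two contributions. The first concerns two exposures. Theorems 1 and 2 of Luo et al. (2026) fail under the stated assumptions, even with distinct class probabilities, but identification survives almost everywhere. Under monotonicity, we find all the exceptions with positive class probabilities for doubly exposed cases. The exceptions force the average root mean squared error to be of order $n^{-1/4}$, even with perfectly separated components.

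The second and main contribution concerns the extension to more exposures that those authors suggest. Without monotonicity, with perfect separation and under the uniform prior, we find the required sample size up to a factor $1+o(1)$ as the number of groups grows. It is exponential in the number of classes, whereas a polynomial suffices under joint ignorability. A nearly exponential lower bound persists for confidence intervals when joint ignorability is true and the analyst allows only an arbitrarily small fixed departure from it.

The closest statistical work is that of Ho et al. (2022), who show that overlapping components make principal stratification unstable. Our lower bounds hold with no overlap. Our problem is related to random number partitioning (Karmarkar et al., 1986; Lueker, 1998; Borgs et al., 2001), with several partitions that must together assign each class exactly once. All-or-nothing transitions are known in other models (Reeves et al., 2019; Niles-Weed and Zadik, 2020), and we borrow from that literature the comparison of the truth with a posterior draw. Our volume calculations follow Shannon (1949).

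Section 2 gives the notation, and Section 3 treats identification. Section 4 contains the sample size results. Section 5 gives a finite-sample bound for a secondary outcome recorded in only one group, and Section 6 discusses limitations. The proofs are in the Supplementary Material.

## 2 Notation and Definitions

Let $A\in\{0,1\}^d$ collect $d\ge2$ binary exposures. There are $K=2^d$ exposure groups, each with positive probability. We omit covariates. Let $Y_a\in\{0,1\}$ be the potential outcome under $a$, let $Y=Y_A$, and let $W$ be a secondary outcome. The latent class is $G=(Y_a)_a$, with values in $\mathcal G=\{0,1\}^K$. For $d=2$ we write $G=Y_{0,0}Y_{0,1}Y_{1,0}Y_{1,1}$, so that $0001$ is the synergistic class.

Let $o=(1,\ldots,1)$, and consider the evidence $\mathcal O=(A=o,Y=1)$. Define
$$p^a_g=\mathrm{pr}(G=g\mid A=a),\qquad \delta_a=\mathrm{pr}(Y=1\mid A=a).$$
The posterior probabilities of the classes are
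$$\pi_g(\mathcal O)=\mathrm{pr}(G=g\mid\mathcal O)=g_o\,p^o_g/\delta_o .$$
For $d=2$, the following are Assumptions 1, 2, 3 and 4(i) of Luo et al. (2026).

**Assumption 1 (Monotonicity).** $Y_a\le Y_b$ whenever $a\le b$ coordinatewise.

When this is imposed, $\mathcal G$ denotes the set of monotone classes.

**Assumption 2 (Single-world ignorability).** For each $a$, $A$ is independent of $Y_a$.

**Assumption 3 (Normality).** Given $A=a$ and $G=g$, $W$ is normal. Within each group, different classes have different normal laws.

**Assumption 4 (Distinct class probabilities).** The numbers $\mathrm{pr}(G=g)$, $g\in\mathcal G$, are distinct.

*Joint ignorability* is the stronger condition that $A$ is independent of $G$, so that all the vectors $p^a$ are equal.

Put $\chi(g)=2g-1\in\{-1,1\}^K$. Let $\Sigma_a$ be the set of permutations $\sigma$ of $\mathcal G$ with $(\sigma g)_a=g_a$ for all $g$. These are the relabelings that preserve the outcome in group $a$. For a probability vector $p$, define
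$$x(p)=\sum_g p_g\chi(g),\qquad x^\sigma(p)=\sum_g p_g\chi(\sigma g).$$
Thus $x(p)$ encodes the marginal risks, and $x^\sigma(p)$ encodes the risks after the weight $p_g$ is reassigned to class $\sigma g$. Assumption 2 is equivalent to
$$x(p^a)=2\delta-1\quad\text{for every }a.\tag{1}$$

## 3 Identification of Posterior Probabilities

The posterior probabilities are identified at a distribution if all models satisfying the assumptions and giving the same law of $(A,Y,W)$ agree on them.

**Theorem 1.** *Suppose that Assumptions 2 and 3 hold and that $p=p^o$ is positive on $\mathcal G$.*

*(i) With or without Assumption 1, the values of $p^o$ compatible with the observed law are exactly the relabelings of $p$ by those $\sigma\in\Sigma_o$ with $x^\sigma(p)=x(p)$. Hence $\pi(\mathcal O)$ is identified for all $p$ outside finitely many hyperplanes.*

*(ii) For $d=2$ under Assumption 1, $\pi(\mathcal O)$ is unidentified if and only if*
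$$\frac{\delta_{0,0}+\delta_{1,1}}2\in\{\delta_{0,1},\delta_{1,0}\}\quad\text{and}\quad p_{0001}+p_{0111}\ne p_{0011}+p_{0101}.$$

**Example 1.** Take four equally likely groups and the following class probabilities.

| Class | 0000 | 0001 | 0011 | 0101 | 0111 | 1111 |
|---|---|---|---|---|---|---|
| $p$ | 0.19 | 0.30 | 0.10 | 0.05 | 0.35 | 0.01 |
| $p'$ | 0.19 | 0.05 | 0.35 | 0.30 | 0.10 | 0.01 |

Both rows have risks $(\delta_{0,0},\delta_{0,1},\delta_{1,0},\delta_{1,1})=(0.01,0.41,0.46,0.81)$. The first model uses $p$ in every group, with any distinct normal components. The second differs only in the doubly exposed group. There it uses $p'$, exchanges the components of $0001$ and $0101$, and exchanges those of $0011$ and $0111$.

The two models have the same observed law and satisfy Assumptions 1–4. Yet the probability of synergy $\pi_{0001}(\mathcal O)$ is $30/81$ in the first and $5/81$ in the second.

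For a version with 16 classes, give the other ten classes small distinct probabilities, common to all groups and both models, and rescale the table. These examples contradict Theorems 1 and 2 of Luo et al. (2026) as stated. They do not apply under joint ignorability, which the second model violates.

## 4 Sample Size for Estimating Posterior Probabilities

We now give the analyst an ideal secondary outcome. Each group contains $n$ independent subjects. For a subject in group $a$ we observe a *tag* $\tau_a(G)$, where the *labeling* $\tau_a\in\Sigma_a$ is unknown. A tag reveals $Y$ and shows which subjects in the group share a class. This is the limit of Assumption 3 as the components become perfectly separated.

Attaching a normal law to each tag simulates a secondary outcome satisfying Assumption 3. Our lower bounds therefore hold for any normal components attached to the tags. Our upper bounds concern the ideal experiment.

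Let $\Pi$ be the prior under which $(p^a)_a$ is uniform on the polytope where all the $x(p^a)$ are equal. The labelings are independent of these vectors and of each other, and are uniform on their sets $\Sigma_a$. Assumption 2 holds by (1), and Assumption 4 holds almost surely.

### 4.1 Two exposures with or without the monotonicity assumption

**Theorem 2.** *Let $d=2$, with or without Assumption 1. In the ideal experiment, there are constants $c,C>0$ such that, for all $n\ge1$,*
$$c\,n^{-1/2}\le\inf_{\hat\pi}E_\Pi\{\hat\pi-\pi_{0001}(\mathcal O)\}^2\le C\,n^{-1/2}.$$

Thus the exceptions in Theorem 1 determine the average risk, although they have measure zero. A fraction of order $n^{-1/2}$ of the model lies close enough to them to cause an error of constant size.

### 4.2 Many exposures without the monotonicity assumption

Let $\mathcal G=\{0,1\}^K$ and $m=2^K$, so that $|\Sigma_a|=\{(m/2)!\}^2$. Define
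$$n^*=e\,m\,\{(m/2)!\}^{4/(K-1)},\qquad \mathcal R_n=\inf_{\hat\pi}E_\Pi\sum_g|\hat\pi_g-\pi_g(\mathcal O)|,$$
where the infimum is over all real vector-valued estimators.

**Theorem 3.** *Consider the ideal experiment under $\Pi$, without Assumption 1. Fix $\varepsilon\in(0,1)$ and let $K\to\infty$.*

*(i) If $n\le(1-\varepsilon)n^*$, the largest possible probability of recovering $\tau_o$ tends to zero, and $\mathcal R_n\to\log2$. This is also the limiting risk with no data. Both conclusions hold even if all the risks $\delta_a$ are known exactly.*

*(ii) If $n\ge(1+\varepsilon)n^*$, an estimator that does not know the risks recovers $\tau_o$ with probability tending to one, and $\mathcal R_n\to0$.*

Stirling's formula gives $n^*=4^{m(1+o(1))}$. The formula for $n^*$ equals about $6\times10^7$ for two exposures and $10^{126}$ for three, although the theorem itself is asymptotic.

For comparison, impose joint ignorability and let the common vector $p$ be uniform on the simplex. Each difference $p_g-p_h$ has density at most $m$. Hence all gaps between weights exceed $m^{-3}/K$ with probability at least $1-1/K$. If $n\ge m^7$, Hoeffding's inequality shows that, with probability tending to one, the tags in every group are ranked in the order of their true weights. Matching by rank then recovers every label.

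### 4.3 Small departures from joint ignorability

Under $\Pi$, class probabilities differ substantially between groups. The next result does not need this. Fix $b\ne o$ and consider the probability of necessity $\mathrm{PN}=\mathrm{pr}(Y_b=0\mid\mathcal O)$.

**Theorem 4.** *Fix $t\in(1/4,3/4)$ and $\gamma>0$. Draw $p$ uniformly from the simplex on $\{0,1\}^K$. Let $P$ be any model satisfying Assumption 3 with $p^a=p$ for all $a$. There is $c=c(t,\gamma)>0$ such that, with probability tending to one as $K\to\infty$, some model $P'$ satisfying Assumptions 2–4 has the following properties.*

*(i) The probabilities of any class in any two groups have ratio at most $1+\gamma$.*

*(ii) $|\mathrm{PN}(P')-t|\le\gamma$.*

*(iii) In every group, the laws of $(Y,W)$ under $P$ and $P'$ are within $\exp(-cm/K)$ in total variation.*

Consider an interval with coverage at least $1-\alpha$ over all models satisfying Assumptions 2–4 and (i), and suppose that $\log n=o(m/K)$. Applying the theorem to two values of $t$ shows that, under $P$, the interval contains any fixed compact subinterval of $(1/4,3/4)$ with probability at least $1-2\alpha-o(1)$. This happens even though $P$ is jointly ignorable.

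## 5 Analysis with a Secondary Outcome in One Exposure Group

Theorem 1(i) uses $W$ only in group $o$. It is therefore tempting to collect the secondary outcome in that group alone. The following bound applies to this design even under joint ignorability, and for every choice of weights.

**Proposition 1.** *Suppose that joint ignorability holds, with or without Assumption 1. Tags are observed in group $o$, and only $Y$ is observed for the $n$ subjects in each other group. Fix any tag probabilities, and let $\tau_o$ be uniform on $\Sigma_o$. Every estimator satisfies*
$$\mathrm{pr}(\hat\tau_o=\tau_o)\le(2+1.26\sqrt n)^{K-1}/|\Sigma_o|.$$

The table gives the resulting necessary group sizes for recovering all labels with probability one half.

| Exposures | Monotonicity | Classes | Labelings | $n$ must exceed |
|---|---|---|---|---|
| 2 | No | 16 | $(8!)^2$ | $5\times10^5$ |
| 3 | No | 256 | $(128!)^2$ | $10^{122}$ |
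| 3 | Yes | 20 | $19!$ | $3\times10^4$ |
| 4 | Yes | 168 | $167!$ | $10^{39}$ |

## 6 Discussion

Under single-world ignorability, a secondary outcome identifies interactive causes almost everywhere. Without monotonicity, however, the sample size needed to use this fact is exponential in the number of classes. The efficiency of matching by weights comes from joint ignorability.

The lower bounds in Theorems 2–4 do not apply when the exposures are known to be randomized. Nor do they apply under Assumption 4(ii) or 4(iii) of Luo et al. (2026), where a mean or variance carries the label between groups. In observational studies, this is a reason to look for a secondary outcome that satisfies such a restriction.

The constant in Theorem 3 is derived for the uniform prior, under which the risks are close to one half. We have not determined the sharp threshold for rare outcomes, under monotonicity, or for overlapping components.

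# Supplementary Material

## A The proof of Theorem 1

(i) Finite normal mixtures are identifiable (Teicher, 1963). The observed law therefore determines the components and their weights in each cell $(A=o,Y=y)$. There are as many components as classes in the cell, so any compatible model relabels them by some $\sigma\in\Sigma_o$. By (1), $x^\sigma(p)=x(p)$.

Conversely, given such a $\sigma$, relabel the weights and components in group $o$ and leave the other groups unchanged. This preserves the observed law, Assumption 3 and (1). Finally, for $\sigma\ne\mathrm{id}$, the linear map $p\mapsto x^\sigma(p)-x(p)$ is nonzero, so its kernel lies in a hyperplane.

(ii) Write $u=(p_{0001},p_{0011},p_{0101},p_{0111})$ and $s=\sum_iu_i$. The risks fix $p_{0000}$ and $p_{1111}$, and they fix $u$ up to adding $v(1,-1,-1,1)$ with $v\in\mathbb R$. A relabeling preserves $\sum_iu_i^2$, which gives
$$2v(u_1+u_4-u_2-u_3)+4v^2=0.$$
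A nonzero solution exists exactly when $u_1+u_4\ne u_2+u_3$. It sends $u$ to
$$Tu=(s/2-u_4,\ s/2-u_3,\ s/2-u_2,\ s/2-u_1).\tag{2}$$
This is a permutation of $u$ exactly when the multiset of entries of $u$ is symmetric about $s/4$, that is, when it splits into two pairs with equal sums. The splits not already excluded are $u_1+u_2=u_3+u_4$ and $u_1+u_3=u_2+u_4$. They state that $\delta_{1,1}-\delta_{0,1}=\delta_{0,1}-\delta_{0,0}$ and that $\delta_{1,1}-\delta_{1,0}=\delta_{1,0}-\delta_{0,0}$, respectively. ∎

## B The proof of Theorem 2

*Lower bound.* Apply the map (2) to the four corresponding entries of $p^o$, and fix all other entries and groups. This linear involution preserves the risks. It therefore preserves Lebesgue measure on the affine hull of the prior polytope.

Let $B$ be a small ball in that polytope around the first model of Example 1, in the version with the appropriate number of classes. Choose $B$ so that $B$ and $TB$ are disjoint, all weights on them are bounded below, and $T$ changes the target by at least a positive constant. Put $\ell=u_1+u_2-u_3-u_4$, which vanishes at the center. The set $B_n=B\cap\{|\ell|\le n^{-1/2}\}$ has prior mass at least $cn^{-1/2}$, and
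$$Tu=(u_3+\ell/2,\ u_4+\ell/2,\ u_1-\ell/2,\ u_2-\ell/2).$$
Let $\sigma$ be the double exchange in Example 1, and pair $(p^o,\tau_o)$ with $(Tp^o,\tau_o\sigma)$. On $B_n$, the paired tag probabilities differ by $O(n^{-1/2})$ in group $o$ and agree elsewhere. The paired samples thus have bounded Kullback–Leibler divergence. By Le Cam's two-point inequality, their mean squared errors sum to at least a positive constant. Integrating over $B_n$ and the labelings gives the bound.

*Upper bound.* Put $\Delta(p)=\min_{\sigma\ne\mathrm{id}}\|x^\sigma(p)-x(p)\|_\infty$. The prior density of $p=p^o$ is bounded, so $\Pi\{\Delta(p)\le t\}\le Ct$.

Choose the labeling whose implied empirical vector $x$ is closest in maximum norm to $2\hat\delta-1$, where $\hat\delta$ contains the observed risks. Let $\hat p$ denote the correctly labeled frequencies. The choice is correct if $\|\hat p-p\|_1+2\|\hat\delta-\delta\|_\infty<\Delta(p)/2$. By Hoeffding's inequality, it is wrong with probability at most $CE_\Pi\exp\{-cn\Delta(p)^2\}\le Cn^{-1/2}$.

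Estimate the target by the proportion of cases labeled $0001$, or by zero if there are no cases. With the correct labels, its mean squared error is at most $E_\Pi\min\{1,C/(n\delta_o)\}\le Cn^{-1/2}$. ∎

## C The proof of Theorem 3

Additional data can be discarded. We may therefore take $\varepsilon\le1/4$ and let $n$ be $\lfloor(1-\varepsilon)n^*\rfloor$ or $\lceil(1+\varepsilon)n^*\rceil$. Then $n^*/2\le n\le2n^*$, so $n$ is exponential in $m$.

Fix a small $\eta>0$. Fix also a Lipschitz function $h$ with $|h|\le1$ and $Eh(X)=0$, where $X$ is standard exponential. Constants $c,C$ may depend on $\varepsilon$, $\eta$ and $h$, and all statements are for large $K$. We write $|\cdot|$ for the Euclidean norm, and the subscript $-a$ deletes coordinate $a$. Put $L=|\Sigma_a|$, so that
$$(n^*)^{(K-1)/2}=(em)^{(K-1)/2}L.\tag{3}$$

Let $Q$ be the reference law under which $p$ is uniform on the simplex and $n\hat p$ is multinomial with parameters $(n,p)$. We represent $p_g=X_g/S$, where the $X_g$ are independent standard exponentials. Their sum $S$ is independent of $p$.

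### C.1 The prior

Let $\psi$ be the density of $x(p)$ under $Q$. Under $\Pi$, the common vector $x=2\delta-1$ has density proportional to $\psi^K$. Given $x$, the groups are independent, and each $(p^a,\hat p^a)$ has the law $Q(\cdot\mid x(p)=x)$.

**Lemma 1.** *Under $\Pi$, the law of each $p^a$ has density at most $K^K$ with respect to $Q$. Moreover, with probability tending to one,*
$$\psi(x)\ge\tfrac12e^{-\sqrt K}\{m/(2\pi)\}^{K/2}.\tag{4}$$

*Proof.* The density $\psi$ is even and log-concave, so its maximum is at zero and $\psi(x/K)^K\ge\psi(x)\psi(0)^{K-1}$. Integration gives $\int\psi^K\ge K^{-K}\psi(0)^{K-1}$. The relative density of $p^a$ is therefore
$$\psi(x)^{K-1}\Big/\int\psi^K\le K^K\{\psi(x)/\psi(0)\}^{K-1}.$$
This proves the first claim. It also bounds the probability that $\psi(x)<e^{-\sqrt K}\psi(0)$ by $K^Ke^{-\sqrt K(K-1)}\to0$.

To bound $\psi(0)$, consider $V=\sum_gX_g\chi(g)=Sx(p)$, and pair each $g$ with its complement. The difference of two independent standard exponentials is a normal scale mixture with variance two. Hence $V$ is a mixture of centered normal vectors whose covariance matrices have mean $mI$.

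The function $\det^{-1/2}$ is convex on positive definite matrices. By Jensen's inequality, the density of $V$ at zero is at least $(2\pi m)^{-K/2}$. That density also equals $\psi(0)ES^{-K}$, and $ES^{-K}=\{(m-1)\cdots(m-K)\}^{-1}\sim m^{-K}$. Thus $\psi(0)\ge\{1-o(1)\}\{m/(2\pi)\}^{K/2}$. ∎

### C.2 Relabelings that nearly preserve the risks

Call $\sigma\in\Sigma_a$ *scrambling* if it has at most $m^{3/4}$ fixed points and
$$\Big|\sum_g\chi_b(g)\chi_{b'}(\sigma g)\Big|\le m^{3/4}\quad\text{for all }b,b'\ne a.$$
The fraction of $\Sigma_a$ that is not scrambling is at most $e^{-c\sqrt m}$. For the sums, apply Hoeffding's inequality for sampling without replacement in each of the cells $g_a=0$ and $g_a=1$. For the fixed points, a uniform permutation has at least $k$ of them with probability at most $1/k!$.

**Lemma 2.** *Uniformly over scrambling $\sigma$, the vector $(x(p),x^\sigma_{-a}(p))$ has $Q$-density at most $\{1+o(1)\}\{m/(2\pi)\}^{K-1/2}$.*

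*Proof.* Put $v_g=(1,\chi(g),\chi_{-a}(\sigma g))\in\{-1,1\}^{2K}$. The matrix $\sum_gv_gv_g^{\mathrm T}$ has diagonal entries $m$, and its other entries are at most $m^{3/4}$ in absolute value. Its smallest eigenvalue is therefore at least $m'=m-2Km^{3/4}$.

Since $\langle t,v_g\rangle^2\le2K|t|^2$, concavity of $z\mapsto\log(1+z)$ gives
$$\sum_g\log(1+\langle t,v_g\rangle^2)\ge\frac{m'}{2K}\log(1+2K|t|^2).$$
The characteristic function of $\sum_gX_gv_g$ has modulus $\prod_g(1+\langle t,v_g\rangle^2)^{-1/2}$. With $\alpha=m'/(4K)$, Fourier inversion bounds the density of this sum by
$$\begin{aligned}(2\pi)^{-2K}\int_{\mathbb R^{2K}}(1+2K|t|^2)^{-\alpha}dt&=(2\pi)^{-2K}\Big(\frac{\pi}{2K}\Big)^K\frac{\Gamma(\alpha-K)}{\Gamma(\alpha)}\\&\sim(2\pi m)^{-K}.\end{aligned}$$
If $f$ is the density in the lemma, the density of the sum at $(s,sy)$ is $f_S(s)s^{-(2K-1)}f(y)$. Let $s\to m$ and use $f_S(m)\sim(2\pi m)^{-1/2}$. ∎

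**Lemma 3.** *Fix $a$. With $Q$-probability at least $1-e^{-c\sqrt m}$, the following hold.*

*(a) $\min_gp_g\ge2n^{-1/20}$.*

*(b) $\|x(p)\|_\infty\le m^{-1/4}$, and the covariance matrix of $\chi(G)$ under $p$ is within $2Km^{-1/4}$ of $I$ in operator norm.*

*(c) Every $\sigma\in\Sigma_a\setminus\{\mathrm{id}\}$ with $\|x^\sigma(p)-x(p)\|_\infty\le2m/\sqrt n$ is scrambling and satisfies*
$$\Big|m^{-1}\sum_gh(mp_g)h(mp_{\sigma g})\Big|\le\eta.$$

*Proof.* Each $p_g$ has density at most $m$, which gives (a). Bernstein's inequality, applied to $S$, $\sum_gX_g\chi_b(g)$ and $\sum_gX_g\chi_b(g)\chi_{b'}(g)$, gives (b) and $|S/m-1|\le m^{-1/4}$.

On this last event, a permutation meeting the hypothesis of (c) satisfies
$$\Big\|\sum_gX_g\{\chi(\sigma g)-\chi(g)\}\Big\|_\infty\le4m^2/\sqrt n.\tag{5}$$
Let $j\in\{1,\ldots,K-1\}$ be the rank of the matrix with columns $\chi(\sigma g)-\chi(g)$. Choose a nonsingular $j\times j$ submatrix, and call the classes indexing its columns pivots. Its determinant is a nonzero integer, and exponential densities are at most one. Hence
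$$Q\{(5)\mid\text{the nonpivot }X_g\}\le(8m^2/\sqrt n)^j.\tag{6}$$

*Rank at most $K-2$.* The columns lie in $\{0,\pm2\}^K$, so their span has at most $3^{Kj}$ possible values. The permutation preserves every coset of this span. Each coset contains at most $2^j$ vertices of the cube, because some $j$ coordinates determine its points (Odlyzko, 1988). Since $\log(k!)/k$ increases in $k$, the number of permutations of rank $j$ is at most
$$3^{Kj}\exp(mj\beta_j),\qquad\beta_j=\frac{\log\{(2^j)!\}}{j2^j}.$$
We have $\beta_j<\log2$, and Stirling's formula gives $\beta_j=\log2-1/j+O(2^{-j})$. Thus $\beta_{j+1}-\beta_j\ge1/(2j^2)$ for all large $j$. As $\beta_{K-1}\to\log2$, it follows that $\beta_{K-1}-\beta_j\ge1/(2K^2)$ for every $j\le K-2$.

Also $\sqrt n\ge\exp(m\beta_{K-1})=L^{1/(K-1)}$. By (6), some permutation of rank at most $K-2$ satisfies (5) with probability at most
$$\sum_{j\ge1}\{3^K\,8m^2e^{-m/(2K^2)}\}^j\le e^{-c\sqrt m}.$$

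*Rank $K-1$.* The bounds (6), summed over all $L$ permutations, total at most $(8m^2)^{K-1}=e^{O(K^2)}$. The permutations that are not scrambling therefore contribute at most $e^{-c\sqrt m+O(K^2)}$.

For scrambling $\sigma$, let $H$ be $m^{-1}\sum_gh(X_g)h(X_{\sigma g})$ with the terms involving pivots omitted. Only fixed points contribute to its mean, so $|EH|\le m^{-1/4}$. The bounded differences inequality gives $Q(|H|>\eta/2)\le e^{-cm}$. Since $H$ depends only on nonpivots, (6) applies conditionally on it. Hence some scrambling $\sigma$ satisfies both (5) and $|H|>\eta/2$ with probability at most $e^{-cm+O(K^2)}$.

Restoring the omitted terms and replacing $X_g$ by $mp_g$ changes $H$ by $O(K/m+|S/m-1|)=o(1)$. This proves (c). ∎

### C.3 Sampling error

Put $r=\sqrt{K/n}$ and $R=(1+\eta)r$. Call group $a$ *regular* if $p^a$ satisfies (a)–(c) and
$$\|\hat p^a-p^a\|_1\le m/\sqrt n,\qquad(1-\eta)r\le|x(\hat p^a)-x|\le R.\tag{7}$$
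Let $\phi_n$ be the density of $N(0,I/n)$ on $\mathbb R^K$.

**Lemma 4.** *With $\Pi$-probability tending to one, all groups are regular. For almost every $x$ and every frequency vector $q$,*
$$\Pi(\hat p^a=q,\ a\text{ regular}\mid x)\le\frac{2\,Q(\hat p=q)\,\phi_n\{x-x(q)\}}{\psi(x)}.\tag{8}$$

*Proof.* Lemmas 1 and 3 give (a)–(c) in all groups. Since $E\|\hat p^a-p^a\|_1\le\sqrt{m/n}$, the first part of (7) fails with probability at most $m^{-1/2}$ per group.

For independent copies of a centered vector $\xi\in\mathbb R^K$ with identity covariance, the normal approximation to their standardized sum has error at most $CK^{1/4}E|\xi|^3/\sqrt n$ on convex sets (Bentkus, 2003). Combine this with (b) and chi-squared concentration. The second part of (7) then fails with probability at most $e^{-cK}$ per group. A union bound proves the first claim.

Under $Q$, $\hat p$ is uniform on its possible values. Given $\hat p=q$, the density of $p$ is proportional to $\prod_gp_g^{nq_g}$. We need only consider $q$ compatible with regularity, so $\min_gq_g\ge n^{-1/20}$. On the region $\|p-q\|_1\le m/\sqrt n$, Taylor expansion gives
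$$\sum_gnq_g\log(p_g/q_g)=-\frac n2\sum_g\frac{(p_g-q_g)^2}{q_g}+O(m^3n^{-2/5}).$$
The corresponding normal law on $\sum_gp_g=1$ has mean $q$ and covariance $\{\mathrm{diag}(q)-qq^{\mathrm T}\}/n$. It gives the region probability $1-o(1)$. The conditional law of $p$ gives it probability at most one, so on the region its density is at most $1+o(1)$ times this normal density.

Now take images under $x(\cdot)$. By (b), the resulting normal density is $\{1+o(1)\}\phi_n\{x-x(q)\}$ when $|x-x(q)|\le R$. Bayes' formula gives (8). ∎

We also need to smooth the lattice of frequencies. Under $Q$, add independent uniform variables on $[0,1)$ to the first $m-1$ counts, divide by $n+m$, and complete the result to a probability vector $\tilde p$. Its density is at most $(n+m)^{m-1}/\binom{n+m-1}{m-1}\le2(m-1)!$. Thus
$$\|\tilde p-\hat p\|_1\le4m/n,\quad\text{and }\tilde p\text{ has at most twice the uniform density}.\tag{9}$$

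### C.4 The proof of part (i)

Reveal $x$ to the analyst. The other groups are then independent of group $o$ and can be ignored. Write $p=p^o$ and $\tau=\tau_o$. Let $\mathcal D$ consist of $x$ and the tag frequencies, which are sufficient.

*The labeling cannot be recovered.* Fix $x$ satisfying (4). For each vector of tag frequencies, a rule selects one of $L$ labelings, each with prior probability $1/L$. The probability $Q(\hat p=q)$ does not depend on $q$, and $x_o(q)$ does not depend on the labeling. Summing (8) over tag frequencies and using (7), we obtain
$$\Pi(\hat\tau=\tau,\ o\text{ regular}\mid x)\le\frac{2\{n/(2\pi)\}^{K/2}e^{-(1-\eta)^2K/2}}{L\psi(x)}\,Q\{|x_o(\hat p)-x_o|\le R\}.$$
Under $Q$, the variable $\{1+x_o(p)\}/2$ has the $\mathrm{Beta}(m/2,m/2)$ law, whose density is at most $C\sqrt m$. By (9), the last factor is at most $C\sqrt{mK/n}$. By (3) and (4), the whole bound is at most
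$$C\sqrt K\,e^{\sqrt K+\eta K}(n/n^*)^{(K-1)/2}.$$
This tends to zero when $\eta<\varepsilon/2$. The bound also covers randomized rules.

*The weights cannot be estimated.* Draw $(p',\tau')$ from the posterior given $\mathcal D$, conditionally independently of $(p,\tau)$. Put $\sigma=\tau'^{-1}\tau$. By the preceding bound, $\sigma\ne\mathrm{id}$ with probability tending to one.

The two pairs have the same joint law with the data. With probability tending to one, both therefore give tag probabilities within $m/\sqrt n$ of the tag frequencies in $\ell_1$. In that case $\sum_g|p'_{\sigma g}-p_g|\le2m/\sqrt n$. Since $x(p')=x(p)$, this implies $\|x^\sigma(p)-x(p)\|_\infty\le2m/\sqrt n$. Property (c) and the Lipschitz condition on $h$ now give
$$\frac1m\sum_gE\big[E\{h(mp_g)\mid\mathcal D\}^2\big]=E\Big\{\frac1m\sum_gh(mp_g)h(mp'_g)\Big\}\le\eta+o(1).\tag{10}$$
As $\eta$ is arbitrary, the left side tends to zero.

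We have $\sum_{g_o=1}|\pi_g(\mathcal O)-2p_g|=|1-2\delta_o|$, which tends to zero in mean by (b). Write $[z]_M$ for $z$ truncated to $[0,M]$. For any estimator,
$$\sum_{g_o=1}|\hat\pi_g-2p_g|\ge\frac2m\sum_{g_o=1}h(mp_g)\big([mp_g]_M-[m\hat\pi_g/2]_M\big).$$
By (10) and the Cauchy–Schwarz inequality, the terms involving $\hat\pi_g$ have total expectation $o(1)$, uniformly over estimators. The remaining average converges in mean to $E\{h(X)[X]_M\}$. Indeed, under $Q$ its fixed deviations have probability at most $e^{-c\sqrt m}$, and Lemma 1 transfers this to $\Pi$.

Let $h$ approach the mean-zero function $\mathrm{sign}(z-\log2)$, and let $M\to\infty$. This gives
$$\liminf\mathcal R_n\ge E|X-\log2|=\log2 .$$
The constant estimator $\hat\pi_g=2g_o(\log2)/m$ attains this limit without data.

### C.5 The proof of part (ii)

Put $R'=(1+10\eta)R$, and choose $\eta$ so that $\lambda=(1+10\eta)(1+\eta)$ satisfies $\lambda^2<1+\varepsilon$. Fix $x$ satisfying (4).

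For $y$ with $\|y-x\|_\infty\le2R$, let $F_a(y)$ be the event that group $a$ is regular and $|x^\sigma(\hat p^a)-y|\le R'$ for some $\sigma\in\Sigma_a\setminus\{\mathrm{id}\}$. By (7), any such $\sigma$ meets the hypothesis of (c), so it is scrambling. By (8),
$$\Pi\{F_a(y)\mid x\}\le\frac2{\psi(x)}\sum_{\sigma\text{ scrambling}}E_Q\Big[\phi_n\{x-x(\hat p)\};\ |x-x(\hat p)|\le R,\ |x^\sigma_{-a}(\hat p)-y_{-a}|\le R'\Big].$$
Replace $\hat p$ by $\tilde p$. By (9), this changes $\phi_n$ by a factor $1+o(1)$ on the indicated event, and changes the radii by a factor $1+o(1/K)$.

Now apply Lemma 2 and integrate $\phi_n$ over $\mathbb R^K$. A ball of radius $\rho$ in $\mathbb R^k$ has volume at most $(2\pi e\rho^2/k)^{k/2}$. Using (3) and (4), we obtain
$$\begin{aligned}\Pi\{F_a(y)\mid x\}&\le\frac{CL}{\psi(x)}\Big(\frac m{2\pi}\Big)^{K-1/2}\Big(\frac{2\pi eR'^2}{K-1}\Big)^{(K-1)/2}\\&\le Ce^{\sqrt K}(\lambda^2n^*/n)^{(K-1)/2}\le e^{-cK}.\end{aligned}\tag{11}$$

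A candidate labeling of group $a$ implies an empirical risk vector $z^a$, which equals $x^\sigma(\hat p^a)$ for some $\sigma\in\Sigma_a$. The estimator has two steps.

1. Find a point $y$ and labelings of all groups with $|z^a-y|\le R$ for every $a$. If none exist, choose arbitrary labelings. Put $\bar z=K^{-1}\sum_az^a$.
2. Choose the labeling of group $o$ whose risk vector is closest to $\bar z$.

Suppose that all groups are regular. Then the true labelings and $y=x$ are feasible in Step 1. Coordinate $a$ of $z^a$ does not depend on the labeling, so every feasible $y$ lies in the cube $x+[-2R,2R]^K$. Cover this cube by $(C\sqrt K)^K$ balls of radius $\eta R$, with centers in the cube that depend only on $x$.

If Step 1 mislabels at least $\eta K$ groups, then for some center $y'$ at least $\eta K$ of the events $F_a(y')$ occur. These events are independent given $x$. By (11), this has probability at most
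$$(C\sqrt K)^K\,2^Ke^{-c\eta K^2}\to0 .$$
We may thus assume that fewer than $\eta K$ groups are mislabeled. One correctly labeled group gives $|y-x|\le2R$. Hence $|z^a-x(\hat p^a)|\le4R$ for each mislabeled group.

Given the class probabilities, the errors $x(\hat p^a)-x$ are independent and centered. Their average has mean squared norm at most $1/n$, so its norm is at most $\eta R$ with probability tending to one. Therefore $|\bar z-x|\le5\eta R$.

The true labeling of group $o$ gives a vector within $(1+5\eta)R$ of $\bar z$. The vector chosen in Step 2 is consequently within $R'$ of $x$. By (11) with $y=x$, the chosen labeling is correct with probability tending to one. By (b) and (7), the labeled frequencies among cases then converge to $\pi(\mathcal O)$ in $\ell_1$. Their loss is at most two, so $\mathcal R_n\to0$. ∎

## D The proof of Theorem 4

Write $p_g=X_g/S$ as before. We treat $t\ge1/2$; the other case follows by reversing the exchanges in Step 2. An *$a$-edge* is a pair of classes differing only in coordinate $a$. Exchanging the two weights on an $a$-edge changes the margin $\sum_gX_gg_a$ and no other margin.

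We use the following result of Lueker (1998). There is $c>0$ such that, for large $l$ and with probability at least $1-e^{-cl}$, every point of $[-1/2,1/2]$ is within $e^{-cl}$ of a subset sum of $l$ independent uniform variables on $[-1,1]$.

For independent standard exponentials $X,\tilde X$, put
$$\theta_M=E\{(X-\tilde X)_+;\ X,\tilde X\in[1/M,M]\}.$$
Since $\theta_M\uparrow1/2$, we can choose $M>1$ and $\alpha\in[0,1)$ with $t=1/2+\alpha\theta_M/2$. Put $\kappa=(1-\alpha)/10$ and $u=\gamma/2$.

*Step 1: reserve edges for small corrections.* For each $a$, choose $\lfloor\kappa m/K\rfloor$ $a$-edges, with all chosen edges disjoint. Greedy selection works because fewer than $m/2$ classes are used.

Keep the edges whose two weights lie in $[1,1+u]$. On such an edge the difference of weights has a triangular density, which is at least half the uniform density on $[-u/2,u/2]$. By thinning, with probability tending to one, every direction has at least $cm/K$ such edges with independent uniform differences.

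Use half of these edges greedily to come within $u/4$ of a target, and apply Lueker's result to the other half. With probability tending to one, any margin can then be changed by any amount in $[-m^{2/3},m^{2/3}]$, with error at most $e^{-cm/K}$. No weight changes by more than a factor $1+u$.

*Step 2: change the probability of necessity.* In each of the cells $g_o=1$ and $g_o=0$, fix $\lfloor\alpha m/4\rfloor$ $b$-edges that avoid the reserved classes. Consider those with both weights in $[1/M,M]$. Exchange weights where necessary so that the larger one has $g_b=0$ in the first cell and $g_b=1$ in the second. Call the result $X'$.

By the law of large numbers, the probability of necessity under $X'/S$ tends to $1/2+\alpha\theta_M/2=t$. The expected changes to margin $b$ in the two cells cancel. That margin therefore changes by $O_p(\sqrt m)$, and no other margin changes.

*Step 3: hide the change in group $b$.* If $\alpha=0$, put $X''=X'$. Otherwise, list the weights that entered the cell $g_b=1$ in Step 2, and those that left it. The lists have equal length.

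Up to a difference of $O_p(\sqrt m)$, each list contains equally many maxima and minima of independent pairs. Its empirical distribution function is therefore uniformly within $O_p(m^{-1/2})$ of that of the exponential law conditioned on $[1/M,M]$. This law has density bounded below on its support. Matching the lists in increasing order thus pairs weights that differ by $O_p(m^{-1/2})$, uniformly.

In $X'$, exchange each matched pair, and call the result $X''$. Then $X''$ has the same multiset of weights as $X$ in each of the cells $g_b=0$ and $g_b=1$. Also $\|X''-X'\|_\infty=O_p(m^{-1/2})$, so all margins of $X''$ are within $O_p(\sqrt m)$ of those of $X$.

*Step 4: restore the risks.* Use Step 1 to correct margin $b$ of $X'$, and to correct all margins $a\ne b$ of $X''$. Take $X'/S$ as the class probabilities in every group $a\ne b$, and $X''/S$ in group $b$. Let each normal component follow its weight.

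In every group the rearrangement preserves the two outcome cells, so the observed law is exactly that of $P$. Class probabilities in different groups have ratio at most $1+u+o(1)$. The corrections change the probability of necessity by $o(1)$.

All risks are now within $e^{-cm/K}$ of those under $P$. Remove these errors by moving that much mass along one edge in each direction. With probability tending to one, $\min_gp_g\ge m^{-3}$. The move then preserves positivity and changes ratios by a factor $1+o(1)$. It changes the observed law in each group by at most $Ke^{-cm/K}$, and makes (1) hold exactly.

Finally, add to all groups an arbitrarily small generic vector with zero sum and zero margins. For $g\ne h$, the difference of the indicators of $g$ and $h$ is not affine on $\{0,1\}^K$, since a nonzero affine function is nonzero on at least half of the cube. The perturbation therefore removes all ties and gives Assumption 4. Reducing $c$ completes the proof. ∎

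## E The proof of Proposition 1

The tags in group $o$ are independent of $\tau_o$. Given $\tau_o$, the numbers of cases in the other $K-1$ groups are independent binomial variables. Summing over their possible values bounds the probability of a correct labeling by $B_n^{K-1}/|\Sigma_o|$, where
$$B_n=\sum_{k=0}^n\max_{0\le\theta\le1}\binom nk\theta^k(1-\theta)^{n-k}.$$
Stirling's inequalities and convexity of $\{z(n-z)\}^{-1/2}$ give
$$B_n\le2+\sqrt{\frac n{2\pi}}\sum_{k=1}^{n-1}\frac1{\sqrt{k(n-k)}}\le2+\sqrt{\frac n{2\pi}}\int_0^n\frac{dz}{\sqrt{z(n-z)}}=2+\sqrt{\frac{\pi n}2}.$$
The last expression is at most $2+1.26\sqrt n$. ∎
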